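# On the stability radius of a vector combinatorial problem with a conic optimality principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector combinatorial linear problem is studied whose optimality principle is given by finitely many convex cones with nonempty interior. Perturbations are measured by the largest norm of a column, for an arbitrary norm in the criterion space. The min-max formula of Emelichev, Gurevsky and Platonov is shown to extend to this setting up to an explicit factor $\kappa$, which is best possible for every principle and every norm. In the $l_\infty$-metric the formula is exact for all problems if and only if the closure of each cone contains an orthant. Whenever $\kappa>1$, approximating the radius within some constant factor is NP-hard even if all trajectories are listed. For two criteria this holds for every factor below $\kappa$. For the original principle with a group of at least two criteria, deciding whether an unconstrained problem has zero radius is $\Sigma_2^p$-complete.

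**Mathematics subject classification:** 90C29, 90C31, 68Q17.

**Keywords and phrases:** Multiobjective combinatorial optimization, ordering cone, stability radius, quasi-stability radius, hardness of approximation.

## 1 Problem statement

Let $N_m=\{1,\dots,m\}$, let $T\subseteq 2^{N_m}$, $|T|\ge2$, be a set of trajectories, and let $A\in\mathbf R^{n\times m}$ have columns $a^1,\dots,a^m$. The vector criterion to be minimized on $T$ is
$$f(t,A)=\sum_{j\in t}a^j .$$
Put $g(t,t',A)=f(t,A)-f(t',A)$, and let $\Delta(t,t')$ be the size of the symmetric difference of $t$ and $t'$.

A *conic optimality principle* is a family $D_1,\dots,D_s\subset\mathbf R^n\setminus\{0\}$ of convex cones with nonempty interior. We write $K_k$ for the closure of $D_k$, so that $\operatorname{int}K_k\subseteq D_k$. A trajectory $t'$ *$k$-dominates* $t$ if $g(t,t',A)\in D_k$. Let $P_k(A)$ be the set of trajectories that are not $k$-dominated. The set of *efficient* trajectories is
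$$E(A)=P_1(A)\cup\dots\cup P_s(A).$$
Each dominance relation is irreflexive and transitive. Hence $P_k(A)$ is externally stable: every trajectory outside it is $k$-dominated by one of its members.

The *partition principle* of [1] corresponds to a partition $N_n=J_1\cup\dots\cup J_s$ and the cones $D_k=\{y: y_{J_k}\ge0,\ y_{J_k}\ne0\}$. Conic principles also include overlapping groups, the Slater and lexicographic principles, and all polyhedral trade-off cones with nonempty interior.

The main theorem of [1] is a formula for the stability radius under the partition principle in the $l_\infty$-metric. It unifies the scalar, Pareto and jointly-extremal cases [2–4]. Other particular principles and norms were treated in [5–9], for Hölder norms mostly by means of lower and upper bounds. As to computation, the radius of one optimal solution of a polynomially solvable scalar problem can be found in polynomial time [10], whereas the radii of the multicriteria maximum cut problem are intractable unless P = NP [11].

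We determine all conic principles and column norms for which the formula of [1] remains valid, and its exact worst-case error for all the others (Theorems 1 and 2). We then show that, unless P = NP, no other expression computable in polynomial time can remove this error (Theorem 3).

## 2 Stability radius

Fix a norm $\|\cdot\|$ in $\mathbf R^n$ with closed unit ball $Q$ and dual norm $\|\cdot\|_*$. For a matrix $B$ with columns $b^j$ put $\|B\|=\max_j\|b^j\|$. The $l_\infty$-norm in $\mathbf R^n$ gives the metric of [1]. The *stability radius* is
$$\rho=\inf\{\|B\|: E(A+B)\not\subseteq E(A)\}.$$
The problem is *nontrivial* if $E(A)\ne T$. Otherwise $\rho=\infty$.

Let $d_k(y)$ be the distance from $y$ to $\mathbf R^n\setminus K_k$. This function is 1-Lipschitz, positively homogeneous, and positive exactly on $\operatorname{int}K_k$. We shall use the facts
$$\|z\|<d_k(y)\ \Rightarrow\ y+z\in\operatorname{int}K_k,\qquad \|g(t,t',B)\|\le\|B\|\Delta(t,t').\tag{1}$$
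For a closed convex cone $K\neq\mathbf R^n$ with nonempty interior put
$$\kappa(K)=\min\{\|e\|: e+Q\subseteq K\}.$$
Since $0\notin\operatorname{int}K$, we have $\kappa(K)\ge1$. Define
$$\kappa=\max_{k\in N_s}\kappa(K_k),\qquad \varphi=\min_{k\in N_s}\ \min_{t\in T\setminus E(A)}\ \max_{t'\in E(A)}\frac{d_k(g(t,t',A))}{\Delta(t,t')}.$$

**Theorem 1.** *For every conic principle, every norm and every nontrivial problem,*
$$\varphi\le\rho\le\kappa\varphi.\tag{2}$$

*Proof.* We adapt the argument of [1]. Let $\|B\|<\varphi$ and $t\notin E(A)$. For each $k$ there is $t'$ with $d_k(g(t,t',A))\ge\varphi\Delta(t,t')$. By (1), $g(t,t',A+B)\in D_k$. Thus $t\notin E(A+B)$, and $\rho\ge\varphi$.

Now let $k$ and $t^0$ attain the minima in $\varphi$, and let $e$ attain $\kappa(K_k)$. For $\alpha>\varphi$ put $b^j=-\alpha e$ if $j\in t^0$, and $b^j=\alpha e$ otherwise. For $t'\in E(A)$ and $\Delta=\Delta(t^0,t')$ we have
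$$g(t^0,t',A+B)=g(t^0,t',A)-\alpha\Delta e.$$
If this vector were in $K_k$, then $g(t^0,t',A)+\alpha\Delta Q\subseteq K_k$. This would give $d_k(g(t^0,t',A))\ge\alpha\Delta$, contrary to the choice of $t^0$.

Hence no member of $E(A)$ $k$-dominates $t^0$ under $A+B$. By external stability, some $t^*\in P_k(A+B)$ equals $t^0$ or $k$-dominates it. In both cases $t^*\notin E(A)$, so $\rho\le\|B\|\le\alpha\kappa$. Let $\alpha\to\varphi$. □

**Corollary 1.** *Let the norm be $l_\infty$, and let $K_k=\{y:\lambda\cdot y\ge0\ \ \forall\lambda\in\Lambda_k\}$, where each $\Lambda_k$ is a finite set of nonzero nonnegative vectors. Then for a nontrivial problem*
$$\rho=\min_{k\in N_s}\ \min_{t\in T\setminus E(A)}\ \max_{t'\in E(A)}\ \min_{\lambda\in\Lambda_k}\frac{\lambda\cdot g(t,t',A)}{\|\lambda\|_1\,\Delta(t,t')}.$$

Indeed, $e=(1,\dots,1)$ gives $\kappa=1$, and $d_k(y)$ is the positive part of $\min_{\lambda\in\Lambda_k}\lambda\cdot y/\|\lambda\|_1$. Taking the positive part is unnecessary by external stability. When $\Lambda_k$ consists of the unit vectors indexed by $J_k$, we obtain Theorem 1 of [1].

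## 3 Sharpness of the bounds

Call $K\in\{K_1,\dots,K_s\}$ *minimal* if it properly contains no $K_l$, and write $d$ for its distance function. A *test system* for $K$ is a finite set $V$ with a finite family of *tests* $(S,y)$, where $\emptyset\ne S\subseteq V$ and $y\in\mathbf R^n$, such that:

- (a) $|S|y-|S'|y'\notin K$ for any two tests with $|S|y\ne|S'|y'$;
- (b) $y\in\operatorname{int}K$ for at least one test.

For a map $b:V\to\mathbf R^n$, let $b(S)$ denote its mean value on $S$.

**Lemma 1.** *Let $K$ be minimal and $c\ge1$. Every test system for $K$ gives a nontrivial problem with the following properties.*

1. *$\varphi\le\max d(y)$, the maximum being taken over the tests.*
2. *If some $b:V\to Q$ satisfies $y-b(S)\notin K$ for all tests, then $\rho\le1$.*
3. *If every $b:V\to cQ$ satisfies $|S|\,d(y-b(S))>c$ for some test, then $\rho\ge c$.*

*If the sizes $|S|$ are bounded and the vectors $y$ come from a fixed finite rational set, then the list $T$ and a rational matrix $A$ can be constructed in polynomial time.*

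*Proof.* Give the elements of $V$ zero columns. For each test $\tau=(S,y)$ add an element $j_\tau$ with column $-|S|y$. The *ordinary* trajectories are $\emptyset$ and the sets $t_\tau=S\cup\{j_\tau\}$.

If $K_l\ne K$, then by minimality the open set $\operatorname{int}K_l\setminus K$ is nonempty. Choose rational points $z_l$ in these sets so that none of the vectors $\pm z_l$ and $z_l-z_{l'}$, $l\ne l'$, lies on the boundary of any $K_k$. This is possible because the boundaries are closed and nowhere dense. For each such $l$ add a new element with column $-Mz_l$. Its singleton is a trajectory, called a *guard*.

Take $M$ large compared with $c$ and the numbers $|S|\,\|y\|+c|S|$. For $\|B\|\le c$, the difference of the values of a guard and another trajectory is $M$ times one of the listed vectors, plus a term bounded independently of $M$. Consequently, for $\|B\|\le c$:

- whether a guard is efficient does not depend on $B$;
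- if $K_l\ne K$, the guard with index $l$ $l$-dominates all ordinary trajectories;
- $g(t,t',A+B)\notin K$ whenever $t$ is ordinary and $t'$ is a guard.

Let $K_k=K$ and consider the matrix $A$. By (a), no $t_\tau$ is $k$-dominated by another $t_{\tau'}$. Nor is it $k$-dominated by $\emptyset$: adding $-|S|y\in K$ to a vector $|S'|y'\in\operatorname{int}K$ from (b) would contradict (a). So all $t_\tau$ are efficient. On the other hand, $\emptyset\notin E(A)$ by (b) and the presence of the guards. The term $t=\emptyset$ in the definition of $\varphi$ gives property 1.

For $\|B\|\le c$, the only possible new efficient trajectory is $\emptyset$. It is efficient exactly when, for some $k$ with $K_k=K$, none of the vectors
$$g(\emptyset,t_\tau,A+B)=|S|\,(y-b(S))-b^{j_\tau}$$
lies in $D_k$. Here $b(j)=b^j$ for $j\in V$. Setting the columns of $B$ outside $V$ to zero gives property 2, and (1) gives property 3. In the last case of the lemma, $z_l$ and $M$ can be fixed in advance. □

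**Theorem 2.** *For every conic principle, every norm and every $c$ with $1<c<\kappa$, there is a nontrivial problem with $\rho\ge c\varphi>0$.*

*Proof.* Shrinking a cone does not decrease $\kappa(\cdot)$, so some minimal $K$ has $\kappa(K)=\kappa$. By homogeneity $d(z)\le\|z\|/\kappa$, and hence $d<1$ on $cQ$.

Fix $e\in\operatorname{int}K$. For each $z\in cQ$ there is $\theta>0$ such that $y=z+\theta e$ has $d(y)=1$. Thus the open sets $y-\operatorname{int}K$ with $d(y)=1$ cover $cQ$. Take an irredundant finite subcover, indexed by $y\in Y$. If distinct $y,y'\in Y$ had $y-y'\in K$, then $y'$ would be redundant. Therefore the pairs $(V,y)$, $y\in Y$, form a test system for any nonempty finite $V$.

By compactness,
$$\sigma=\min_{z\in cQ}\max_{y\in Y}d(y-z)>0.$$
For $|V|>c/\sigma$, Lemma 1 gives $\varphi\le1$ and $\rho\ge c$. Finally, $\varphi>0$ by (2). □

**Corollary 2.** *The equality $\rho=\varphi$ holds for all nontrivial problems if and only if $\kappa=1$. In the $l_\infty$-metric this means that each $K_k$ contains a closed coordinate orthant, which may depend on $k$.*

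*Proof.* Only the second sentence needs proof. If $K$ contains an orthant with sign vector $e$, then $e+Q\subseteq K$. Conversely, let $e\in Q$ and $e+Q\subseteq K$, so that $e-Q\subseteq K$. For each $i$, subtracting a suitably signed $i$-th unit vector from $e$ leaves it in $Q$. That signed unit vector then lies in $K$, and these $n$ vectors generate an orthant. □

**Corollary 3.** *For the partition principle and the $l_q$-norm, $1\le q\le\infty$, the number $\varphi$ does not depend on $q$. For a nontrivial problem,*
$$\varphi\le\rho\le r^{1/q}\varphi,\qquad r=\max_k|J_k|,$$
*and the factor $r^{1/q}$ cannot be reduced for any partition.*

Indeed, $d_k(y)=\max\{0,\min_{i\in J_k}y_i\}$, so $\kappa(K_k)=|J_k|^{1/q}$. Related Hölder estimates for the Pareto set appear in [7].

## 4 Complexity of computing the stability radius

Theorem 2 leaves open whether a different formula could be exact when $\kappa>1$. Let $K^*$ denote the dual cone of $K$, and put
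$$\chi(K)=\sup_{\lambda,\mu\in K^*\setminus\{0\}}\frac{\|\lambda\|_*+\|\mu\|_*}{\|\lambda+\mu\|_*},\qquad \chi=\max_{k\in N_s}\chi(K_k).$$

**Lemma 2.** *We have $1\le\chi(K)\le\kappa(K)$, and $\chi(K)>1$ whenever $\kappa(K)>1$. If $K$ is an intersection of at most two half-spaces, in particular if $n\le2$, then $\chi(K)=\kappa(K)$.*

*Proof.* The inclusion $e+Q\subseteq K$ means that $\lambda\cdot e\ge\|\lambda\|_*$ for all $\lambda\in K^*$. Adding two such inequalities gives $\chi(K)\le\kappa(K)$. The triangle inequality gives $\chi(K)\ge1$.

Suppose $\chi(K)=1$, so that the dual norm is additive on $K^*$. Take $\nu$ in the relative interior of $K^*$, and $e\in Q$ with $\nu\cdot e=\|\nu\|_*$. For $\lambda\in K^*$ and small $\theta>0$ we have $\nu-\theta\lambda\in K^*$. Hence
$$\nu\cdot e=\|\theta\lambda\|_*+\|\nu-\theta\lambda\|_*,$$
which forces $\lambda\cdot e=\|\lambda\|_*$. Thus $\kappa(K)=1$.

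Finally, let $K=\{y:\lambda\cdot y\ge0,\ \mu\cdot y\ge0\}$ with $\|\lambda\|_*=\|\mu\|_*=1$. By the minimax theorem,
$$\frac1{\kappa(K)}=\max_{z\in Q}\min\{\lambda\cdot z,\mu\cdot z\}=\min_{0\le\theta\le1}\|\theta\lambda+(1-\theta)\mu\|_*\ge\frac1{\chi(K)}.\qquad\square$$

We shall use the hardness of Label Cover [12, 13]. An instance is a bipartite graph with a map $\pi_{uv}:N_R\to N_R$ on each edge $(u,v)$. A labeling $\ell$ of the vertices by elements of $N_R$ satisfies this edge if $\pi_{uv}(\ell(u))=\ell(v)$. *For every $\eta>0$ there is $R$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$-fraction of them.*

The encoding of labels below, and their recovery from short lists, follow the method of [14, 15]. The lists are bounded by a block sensitivity argument, as in [16].

**Theorem 3.** *Fix $n$, a conic principle, a norm, and a number $c$ with $1<c<\chi$. Given the explicit list $T$ and a rational matrix $A$ of a nontrivial problem, it is NP-hard to distinguish $\rho\le1$ from $\rho\ge c$.*

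*Proof.* **Step 1. Two classes of points.** Shrinking a cone does not decrease $\chi(\cdot)$. So there are a minimal $K$ and $\lambda,\mu\in K^*$ with $\|\lambda\|_*+\|\mu\|_*>c\|\lambda+\mu\|_*$. Since $K^*$ is pointed and $c>1$, the vectors $\lambda,\mu$ are linearly independent.

Let $\lambda_0,\lambda_1$ be the generators, of dual norm 1, of the planar cone $K^*\cap\operatorname{span}(\lambda,\mu)$. Then $\lambda+\mu=\theta_0\lambda_0+\theta_1\lambda_1$ with $\theta_i\ge0$, and the triangle inequality gives $\theta_0+\theta_1\ge\|\lambda\|_*+\|\mu\|_*$. Hence there is $\delta\in(0,1/4)$ with
$$\min\{\lambda_0\cdot z,\lambda_1\cdot z\}\le\frac{c\|\lambda+\mu\|_*}{\theta_0+\theta_1}=1-4\delta\qquad(z\in cQ).\tag{3}$$
Put
$$C_i=\{z\in cQ:\lambda_i\cdot z\le1-3\delta\}\quad(i=0,1),\qquad C_2=C_0\cap C_1.$$
By (3), a point $z\in cQ\setminus C_2$ has $\lambda_i\cdot z>1-3\delta$ for exactly one $i$. We call this $i$ its *class*. Again by (3), points of different classes are more than $\delta$ apart.

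**Step 2. Test vectors.** Let $\Pi y=(\lambda_0\cdot y,\lambda_1\cdot y)$. The set $\Pi(\operatorname{int}K)$ is an open convex cone. By the choice of $\lambda_0,\lambda_1$ its dual is $\mathbf R^2_+$, so it is the open positive quadrant. Put
$$\omega_0=(1-2\delta,\,2c),\qquad\omega_1=(2c,\,1-2\delta),\qquad\omega_2=(1-2\delta,\,1-2\delta).$$
For $z\in C_i$ both coordinates of $\omega_i-\Pi z$ are positive. Therefore the sets $y-\operatorname{int}K$ with $\Pi y=\omega_i$ cover $C_i$. Take an irredundant finite subcover, indexed by $y\in Y_i$. For some $\sigma>0$ the following statements hold:

- (α) for every $z\in C_i$, $i=0,1,2$, some $y\in Y_i$ has $d(y-z)>\sigma$;
- (β) $\lambda_i\cdot y<1-\delta$ for $i=0,1$ and $y\in Y_i\cup Y_2$;
- (γ) no difference of two distinct vectors of $Y_0\cup Y_1\cup2Y_2$ lies in $K$.

Here (α) follows from compactness. Statement (γ) follows from irredundancy and from the pairwise incomparability of $\omega_0,\omega_1,2\omega_2$ in the coordinatewise order. All three statements survive small changes of the vectors, so we may take the vectors rational.

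**Step 3. The reduction.** Fix an even integer $h\ge2/\delta$ and an integer $L$ such that
$$W=hL>\max\{2c/\delta,\ 2c/\sigma\}.$$
Take a Label Cover instance for some $\eta<h^{-4}$. For each vertex $u$ and each $X\subseteq N_R$ create a block $V(u,X)$ of $W$ new elements. Let $V$ be the union of the blocks. To *test $S$ with $Y_i$* means to include all tests $(S,y)$, $y\in Y_i$. We use three families.

1. For each $u$, test all $W/2$-subsets of $V(u,\emptyset)$ with $Y_0$, and all $W/2$-subsets of $V(u,N_R)$ with $Y_1$. Also test every block with $Y_2$.
2. For each edge $(u,v)$ and each $X$, test with $Y_2$ all $W$-subsets of $V(v,X)\cup V(u,\pi_{uv}^{-1}X)$.
3. For each $u$, each $X$ and all pairwise disjoint nonempty $I_1,\dots,I_h\subseteq N_R$, test with $Y_2$ all $W$-subsets of
$$V(u,X)\cup V(u,X\oplus I_1)\cup\dots\cup V(u,X\oplus I_h)$$
that have at most $L$ elements in each of the last $h$ blocks. Here $\oplus$ is the symmetric difference.

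Condition (a) follows from (γ), and condition (b) follows from (α) at $z=0$. Since $R,h,W$ are constants, the number of tests is linear in the size of the graph. Apply Lemma 1.

**Step 4. A labeling $\ell$ that satisfies all edges gives $\rho\le1$.** Choose $p_i\in Q$ with $\lambda_i\cdot p_i=1$. On $V(u,X)$ let $b=p_1$ if $\ell(u)\in X$, and $b=p_0$ otherwise.

On each set of families 1 and 2 the map $b$ is constant, and it equals $p_i$ on the sets tested with $Y_i$, $i=0,1$. In family 3, the label $\ell(u)$ belongs to at most one of the sets $I_a$. So $b$ takes one value $p_i$ on all but at most $L$ elements of $S$. In every case, for the relevant $i$, (β) gives
$$\lambda_i\cdot b(S)\ge1-2/h\ge1-\delta>\lambda_i\cdot y.$$
Thus $y-b(S)\notin K$ for every test, and $\rho\le1$ by Lemma 1.

**Step 5. If $\rho<c$, some labeling satisfies more than an $\eta$-fraction of the edges.** By Lemma 1 there is $b:V\to cQ$ with $|S|\,d(y-b(S))\le c$ for all tests. Since $|S|\sigma>c$, statement (α) shows that $b(S)\notin C_i$ whenever $S$ is tested with $Y_i$.

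In particular, the mean of every set tested with $Y_2$ has a class. If two such sets differ by the exchange of one element, their means are at most $2c/W<\delta$ apart, so their classes agree.

Let $F_u(X)$ be the class of $b(V(u,X))$. Splitting a block into two halves in family 1, and exchanging elements one at a time in family 2, we obtain
$$F_u(\emptyset)=0,\qquad F_u(N_R)=1,\qquad F_v(X)=F_u(\pi_{uv}^{-1}X).\tag{4}$$
Family 3 gives the following property.

(∗) *There are no $X$ and pairwise disjoint $I_1,\dots,I_h$ with $F_u(X\oplus I_a)\ne F_u(X)$ for all $a\in N_h$.*

Suppose otherwise, and let $i$ be the common class of the blocks $V(u,X\oplus I_a)$. From each of them take the $L$ elements with the largest values of $\lambda_i\cdot b$. Their union $S$ has $\lambda_i\cdot b(S)>1-3\delta$, so its class is $i$. But $S$ is reached from $V(u,X)$ by single exchanges within family 3. Hence $F_u(X)=i$, a contradiction.

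Call $X$ *$u$-true* if $F_u(X)=1$. By (4), such sets exist and are nonempty. An inclusion-minimal $u$-true set has fewer than $h$ elements, by (∗) applied to its singletons. A family of pairwise disjoint $u$-true sets has fewer than $h$ members, by (∗) at $X=\emptyset$.

Let $Z_u$ be the union of a maximal family of pairwise disjoint minimal $u$-true sets. Then $|Z_u|<h^2$, the set $Z_u$ contains a $u$-true set, and it meets every $u$-true set.

For an edge $(u,v)$ take a $v$-true set $X\subseteq Z_v$. By (4), $\pi_{uv}^{-1}X$ is $u$-true, so it meets $Z_u$. Therefore independent uniform choices $\ell(u)\in Z_u$ satisfy each edge with probability at least $h^{-4}>\eta$. Some labeling attains this expected fraction. □

Say that a number $\psi$ *approximates $\rho$ within the factor $c$* if $\psi\le\rho\le c\psi$. Theorems 1 and 3 and Lemma 2 give the following.

**Corollary 4.** *Fix a conic principle and a norm. Let $T$ be listed explicitly, and assume P ≠ NP.*

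1. *If $\kappa>1$, then $\chi>1$, and no polynomial-time algorithm approximates $\rho$ within a factor smaller than $\chi$.*
2. *If every $K_k$ is an intersection of at most two half-spaces, in particular if $n\le 2$, then no polynomial-time algorithm improves on the factor $\kappa$ achieved by $\varphi$.*

The number $\varphi$ is computable in polynomial time whenever membership in $D_k$ and the values of $d_k$ are. For such principles, unless P = NP, the radius is polynomially computable from the list $T$ exactly when $\kappa=1$.

For example, the approximation threshold for the bicriteria Pareto principle with the $l_q$-norm, $q<\infty$, is exactly $2^{1/q}$. For the cone $\{y\neq0:|y_1|\le y_2\}$ in the $l_\infty$-metric it is exactly 2.

We turn to an implicitly given $T$. The next theorem shows that the alternation of minimum and maximum in the formula of [1] reflects the true complexity of the radius.

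**Theorem 4.** *Fix a partition principle with $s<n$ and any norm. Given an integer matrix $A$ in binary, deciding whether $\rho=0$ for $T=2^{N_m}$ is $\Sigma_2^p$-complete.*

*Proof.* By (2) and external stability, $\rho=0$ if and only if there are $k$ and $t\notin E(A)$ such that no $t'\in T$ is strictly better than $t$ in all criteria of $J_k$. The condition $t\notin E(A)$ is certified by $s$ trajectories, so the problem lies in $\Sigma_2^p$.

We reduce from the complement of Generalized Subset Sum, which is $\Sigma_2^p$-complete [17]: *given nonnegative integers $w_0,\dots,w_r$ in binary and $p\le r$, is there $(x_1,\dots,x_p)\in\{0,1\}^p$ that has no 0–1 extension with $\sum_{i=1}^r w_ix_i=w_0$?* Call such a vector a *witness*. Put
$$M=7+3\sum_{i=0}^r w_i,\quad \alpha_i=M^i+w_i,\quad \beta_i=M^i,\quad G=\sum_{i=1}^r(\alpha_i+\beta_i),\quad H=w_0+\sum_{i=1}^r M^i.$$
Form the list of all $\alpha_i,\beta_i$, $i\in N_r$, and all $\alpha_i+\beta_i$, $i\le p$. Let $\Gamma$ be its set of subset sums. No carries occur in base $M$ in the sums below. We claim that a witness exists if and only if
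$$\exists\gamma\in\Gamma\quad(\gamma+G\in\Gamma\ \ \&\ \ \gamma+H\notin\Gamma).\tag{5}$$

Given a witness, let $\gamma=\sum_{i\le p}(M^i+w_i(1-x_i))$. Then $\gamma\in\Gamma$ and $\gamma+G\in\Gamma$. The $i$-th digit of $\gamma+H$ is 2 for $1\le i\le p$ and 1 for $i>p$. A representation of this number would thus use the total $\alpha_i+\beta_i$ for each $i\le p$, and one of $\alpha_i,\beta_i$ for each $i>p$. Comparing the lowest digits would give a forbidden extension of the witness.

Conversely, assume (5). Since $\gamma+G\in\Gamma$, the $i$-th digit of $\gamma$ is at most 2 for $1\le i\le p$ and is 0 for $i>p$. So $\gamma=\sum_{i\le p}\gamma_i$ with $\gamma_i\in\{0,\alpha_i,\beta_i,\alpha_i+\beta_i\}$. Put $x_i=0$ if $\gamma_i=\alpha_i$, and $x_i=1$ otherwise. Then $\gamma_i+M^i+w_ix_i$ is a subset sum of $\alpha_i,\beta_i,\alpha_i+\beta_i$. An extension with $\sum w_ix_i=w_0$ would therefore give $\gamma+H\in\Gamma$. This proves the claim.

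We may assume $\{1,2\}\subseteq J_1$. Let $z_0=4(H-G)-1$. In the first two rows, $A$ has a column $(4z,-4z)$ for each entry $z$ of the list, a column $(z_0,-z_0)$, and a *special* column $(4H+2,\,1-4H)$. The other rows of $J_1$ repeat row 2, and the rows outside $J_1$ consist of ones. For $k\ge2$, the empty trajectory is strictly better on $J_k$ than all others, and it belongs to $P_1(A)$. So only the first two rows matter.

Trajectories without the special element have the values $(z,-z)$, where $z\in\Gamma'=4\Gamma\cup(4\Gamma+z_0)$, and all of them are efficient. The remaining trajectories have the values $(z+4H+2,\,-z-4H+1)$, $z\in\Gamma'$. Such a trajectory is 1-dominated exactly when some $z'\in\Gamma'$ satisfies
$$4H-1\le z'-z\le4H+2.$$
It is beaten in both criteria exactly when these inequalities can be made strict.

All elements of $\Gamma'$ are congruent to $0$ or $-1$ modulo 4, so $z'-z\neq4H+2$. Hence $\rho=0$ if and only if some $z\in\Gamma'$ has $z+4H-1\in\Gamma'$, while $z+4H$ and $z+4H+1$ are not in $\Gamma'$. The first condition forces $z=4\gamma$ with $\gamma\in\Gamma$, and it says that $\gamma+G\in\Gamma$. The second then says that $\gamma+H\notin\Gamma$, and the third holds automatically. This is (5). □

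## 5 Quasi-stability radius

The second formula of [1] extends by a direct adaptation of its proof. For related results under other norms, see [18, 19]. Put
$$\rho'=\inf\{\|B\|:E(A)\not\subseteq E(A+B)\},\qquad \xi=\min_{t\in E(A)}\ \max_{k\in N_s}\ \min_{t'\in T\setminus\{t\}}\frac{\operatorname{dist}(g(t,t',A),K_k)}{\Delta(t,t')}.$$

**Theorem 5.** *If $K_0=K_1\cap\dots\cap K_s$ has nonempty interior, then $\xi\le\rho'\le\kappa(K_0)\,\xi$.*

*Proof.* Let $\|B\|<\xi$. By (1), each $t\in E(A)$ has an index $k$ such that $g(t,t',A+B)\notin K_k$ for all $t'\ne t$. Hence $\rho'\ge\xi$.

Let $t$ attain the outer minimum, let $e$ attain $\kappa(K_0)$, and let $\alpha>\xi$. Put $b^j=\alpha e$ for $j\in t$, and $b^j=-\alpha e$ otherwise. For each $k$ there are $t'\ne t$ and $z\in Q$ with $g(t,t',A)+\xi\Delta z\in K_k$, where $\Delta=\Delta(t,t')$. Then
$$g(t,t',A+B)=\big(g(t,t',A)+\xi\Delta z\big)+\xi\Delta(e-z)+(\alpha-\xi)\Delta e\in\operatorname{int}K_k.$$
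Thus $t\notin E(A+B)$, and $\rho'\le\alpha\kappa(K_0)$. Let $\alpha\to\xi$. □

For the partition principle in the $l_\infty$-metric we have $\kappa(K_0)=1$, which gives Theorem 2 of [1].

The exact approximation threshold for $\rho$ remains undetermined when $\chi<\kappa$. For instance, for the Pareto principle with $n\ge3$ and the $l_q$-norm, $q<\infty$, the results above place it only between $2^{1/q}$ and $n^{1/q}$.
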